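# Limits of the Partial Ordering of Chernoff Information in Grafting Chains of Gaussian Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei, Wang and Yuan showed that Chernoff information grows along a chain of Gaussian trees whose grafting operations are independent. We study how far this ordering extends, for normalized trees with edge weights of either sign. We give a topological condition that is necessary and sufficient for a chain to be ordered for all weights and all Rényi orders in $(0,1)$. The same condition is necessary and sufficient for Chernoff information alone, provided that the chain has at most three operations or that no two backbones leave a common end node by the same edge. It admits chains that are not independent, and it reveals an obstruction that no pair of operations shows. We then consider arbitrary chains that cut no edge twice. Their minimum pair-wise Chernoff information is attained by adjacent trees when there are two operations, which had been observed only numerically. The same holds for any number of operations if this minimum is at most $1/200$ nat.

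## 1. Introduction

The best error exponent for testing among finitely many distributions is their smallest pair-wise Chernoff information [4]. When the hypotheses are Gaussian trees, one would like to identify the hardest pair from the way the trees differ.

### 1.1. Motivation and related works

Li, Wei, Wang and Yuan [1, 2, 3] describe such differences by grafting operations, each of which moves one end of one edge. They proved that if the operations of a chain are independent, widening a pair of trees never lowers its Chernoff information [1, Proposition 11]. The hardest pair is then an adjacent one. For two overlapping operations they found numerical counterexamples to this ordering. They also observed, without proof, that the outer pair was never the hardest of the three [1, Section 6.2].

This leaves two questions. Which chains are ordered for all edge weights? When a chain is not ordered, is its hardest pair still adjacent?

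Related work treats other error criteria. Tan, Anandkumar and Willsky [5] showed that the dominant error of the Chow–Liu algorithm changes a single edge. Jog and Loh [6] bounded the Kullback–Leibler (KL) distance between Gaussian models with different graphs. Gaussian Chernoff information is studied in [7], its relation to total variation in [8], and the approximate symmetry of the Gaussian KL distance in [9]. These results do not compare pairs within a chain.

### 1.2. Contribution

We define *outward* chains by a topological condition and prove that they are ordered at every Rényi order in $(0,1)$. For every other chain we construct weights, of either sign, that break the ordering at some order. These weights break the ordering of Chernoff information itself, unless the chain has at least four operations and two of its backbones leave a common end node by the same edge.

For the second question we prove lower bounds for all chains that cut no edge twice. The hardest pair is adjacent if the chain has two operations, or if its error exponent is at most $1/200$. Without either restriction, the error exponent is at least half of the minimum over adjacent pairs.

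### 1.3. Comparison with former papers

- The ordering in [1, 3] is proved by discarding nodes, and each cut edge there has all other operations on one side. We allow operations on both sides, using a variance inequality.
- The counterexamples in [1, 3] are numerical and have two operations. We give a general converse, which includes a new obstruction with three operations.
- We prove the numerical observation of [1] and extend it, for small exponents, to chains of any length.

### 1.4. Organization

Section 2 fixes the model. Section 3 bounds Chernoff information by KL distances. Sections 4 and 5 treat the two questions, and Section 6 concludes. Proofs are in the appendices.

## 2. Formulation

Each edge $e$ of a tree $T$ carries a weight $w_e\in(-1,1)$. We also write $T$ for the zero-mean, unit-variance Gaussian law whose correlation $\rho_T(u,v)$ is the product of the weights between $u$ and $v$. Its marginal on a node set $S$ is $T_S$. Put

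$$f(w)=\frac{w}{1-w^2},\qquad g(w)=\frac{w^2}{1-w^2},\qquad I(w)=\tfrac12\ln(1+g(w)).$$

With $\phi$ the standard normal density, [1, Proposition 1] reads

$$T(x)=\prod_v\phi(x_v)\prod_{e=\{u,v\}}\exp\Big(I(w_e)-\tfrac12g(w_e)(x_u^2+x_v^2)+f(w_e)x_ux_v\Big).\tag{1}$$

For $\bar\lambda=1-\lambda$, let

$$C_\lambda(P,Q)=-\ln\int P^\lambda Q^{\bar\lambda},\qquad CI(P\|Q)=\max_{0\le\lambda\le1}C_\lambda(P,Q).$$

Thus $C_\lambda/\bar\lambda$ is the Rényi divergence of order $\lambda$. Taking marginals does not increase $C_\lambda$ or the KL distance $D$, and $CI\le D$. We call the law proportional to $P^\lambda Q^{\bar\lambda}$ the *tilted law*.

In a grafting chain $T_0\leftrightarrow T_1\leftrightarrow\dots\leftrightarrow T_k$, operation $l$ moves its *cut edge* $e_l$ from $\{i_l,p_l\}$ to $\{i_l,q_l\}$, where $q_l\ne p_l$. The edge keeps its name and weight. The nodes $i_l,p_l,q_l$ are the *anchors*. The *backbone* $B_l$ is the path from $p_l$ to $q_l$ in $T_{l-1}$, and $\rho_l$ is the product of its weights. By [1, Section 4],

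$$CI(T_{l-1}\|T_l)=\tfrac12\ln\Big(1+\frac{D_l}2\Big),\qquad D_l=g(w_{e_l})(1-\rho_l),\tag{2}$$

and the marginals on the anchors have the same Chernoff information.

If $P$ and $Q$ belong to one chain and edge $e$ has ends $u_e,v_e$ in $Q$, then (1) gives

$$D(P\|Q)=\sum_ef(w_e)\big(w_e-\rho_P(u_e,v_e)\big).\tag{3}$$

The partial ordering of [1] is

$$CI(T_j\|T_l)\le CI(T_{j'}\|T_{l'})\qquad\text{for all }j'\le j\le l\le l'.\tag{4}$$

It follows from the stronger ordering

$$C_\lambda(T_j,T_l)\le C_\lambda(T_{j'},T_{l'})\qquad\text{for all }j'\le j\le l\le l'\text{ and }0<\lambda<1.\tag{5}$$

## 3. Chernoff information and KL distances

KL distances in a chain are explicit by (3). The next proposition turns them into lower bounds on Chernoff information.

**Proposition 1.** *Let $P,Q$ be nondegenerate zero-mean Gaussian laws. Put*

$$D=D(P\|Q),\qquad D'=D(Q\|P),\qquad d=2\big(e^{2C_{1/2}(P,Q)}-1\big),\qquad\sigma=\tfrac12(D+D')-d.$$

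*Then $\min(D,D')\le d$, so that*

$$CI(P\|Q)\ge\tfrac12\ln\big(1+\tfrac12\min(D,D')\big).\tag{6}$$

*Moreover $\sigma\le d^2/4$. If $0<d\le1/3$, then also $\sigma\le(D-D')^2/(3d)$.*

The proof, in Appendix A, uses generalized eigenvalues. By (2) and (3), every single grafting operation gives equality in (6).

## 4. Partial ordering in grafting chains

### 4.1. Outward chains

Our first condition concerns pairs of operations.

**(A)** No edge is cut twice, and no cut edge lies on the backbone of another operation.

Let $F_l$ be the node set of the component of $T_{l-1}-e_l$ containing $i_l$. Under (A), no operation moves an edge across $e_l$. So $F_l$ is a side of $e_l$ in every tree of the chain, and any other operation has all or none of its anchors in $F_l$. In the first case we say that it *lies in* $F_l$.

Let $R_l$ be the component of $T_{l-1}-p_l$ containing $q_l$. This is the region into which $e_l$ moves. Our second condition is the following.

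**(B)** If an operation earlier than $l$ lies in $F_l$, then every operation $j<l$ with an anchor in $R_l$ satisfies both of these:

- **(B1)** $p_l\in\{p_j,q_j\}$;
- **(B2)** no other operation earlier than $l$ lies in $F_j$.

**Definition 1.** A chain is *outward* if it satisfies (A), and both the chain and its reversal satisfy (B).

Informally, a subtree that has already been modified must not be moved toward another modification.

The only edge leaving $R_l$ is the first edge of $B_l$, which is never cut under (A). Hence, for $j<l$, the nodes $i_j$ and $q_j$ are both in $R_l$ or both outside it. Since $B_j$ avoids $i_j$, we get

$$j\text{ has an anchor in }R_l\ \Longrightarrow\ \{p_j,q_j\}\cap R_l\ne\emptyset\ \text{ and }\ i_j\ne p_l.\tag{7}$$

So the exception allowed by (B1) arises only when $B_j$ and $B_l$ leave a common end node by the same edge. We then say that they *share a stem*.

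**Proposition 2.** *An outward chain satisfies (5), and hence (4), for all weights.*

The proof is in Appendix B. Independent operations in the sense of [1] satisfy (A). Each of their cut edges has all other operations on one side, so (B) is vacuous. Proposition 2 therefore contains the ordering of [1].

### 4.2. Chains without the partial ordering

**Proposition 3.** *If a chain is not outward, there are nonzero weights for which (5) fails. They can be chosen so that (4) fails in each of the following cases:*

1. *the chain violates (A);*
2. *the chain has at most three operations;*
3. *no two backbones share a stem.*

The weights are constructed in Appendix C and may be negative. Thus (5) holds for all weights exactly for outward chains. In cases 2 and 3 the same is true of (4).

Case 1 includes moving the two ends of one edge in turn. This is how we read CASE J of [1], so the ordering stated there needs a restriction on signs.

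For an example of (B), take the path $1-2-\dots-7$ and the operations

$$X:\{3,2\}\to\{3,1\},\qquad Y:\{5,6\}\to\{5,7\},\qquad Z:\{3,4\}\to\{3,5\}.$$

Any two of them form an outward chain. The three together are not independent, because the cut edge of $Z$ separates $X$ from $Y$.

In the order $X,Z,Y$ the chain is outward, so it is ordered for all weights. In the order $X,Y,Z$ it violates (B). As a numerical illustration, the weights $-0.9,\,0.9,\,0.7,\,0,\,0.9,\,-0.9$ along the path then give $CI(T_0\|T_2)\approx1.619$ and $CI(T_0\|T_3)\approx1.592$.

## 5. Minimum Chernoff information in dependent chains

The error exponent of the chain, and its estimate from adjacent pairs, are

$$E_e=\min_{j<l}CI(T_j\|T_l),\qquad E_{\rm adj}=\min_l\tfrac12\ln(1+D_l/2).$$

The ordering (4) gives $E_e=E_{\rm adj}$. This equality also holds for many chains that are not ordered.

**Proposition 4.** *For two operations with different cut edges,*

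$$CI(T_0\|T_2)\ge\min\{CI(T_0\|T_1),\,CI(T_1\|T_2)\}.$$

This is the numerical observation of [1]. It is proved in Appendix D.

**Proposition 5.** *Consider a chain of any length that cuts no edge twice. Then $E_e\ge E_{\rm adj}/2$. If $E_e\le1/200$, and in particular if $E_{\rm adj}\le1/200$, then $E_e=E_{\rm adj}$.*

The proof is in Appendix E. Once one adjacent pair is hard enough to distinguish, the exact exponent follows from $k$ evaluations of (2), however the backbones overlap. We have not optimized the constant $1/200$.

The assumption on cut edges cannot be dropped. Appendix C.1 shows that two successive operations on one edge can make $E_e/E_{\rm adj}$ arbitrarily small.

## 6. Conclusion

With weights of either sign, outward chains are exactly the chains that are ordered for all weights at all Rényi orders in $(0,1)$. The same class governs Chernoff information, except possibly for chains that have a shared stem and at least four operations. We have not classified those chains, nor the chains that are ordered for all positive weights. For three or more operations on distinct edges, it remains open whether $E_e=E_{\rm adj}$ when $E_e>1/200$.

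## Appendix A. Proof of Proposition 1

Write the generalized eigenvalues of the two covariance matrices as $e^{\ell_n}$, and put $u_n=\sinh^2(\ell_n/2)$. The Gaussian formulas give

$$(1+d/2)^2=\prod_n(1+u_n),\qquad D+D'=2\sum_nu_n,\qquad D-D'=\sum_n(\sinh\ell_n-\ell_n).$$

Since $\prod(1+u_n)\ge1+\sum u_n$, we have $\sigma\le d^2/4$.

Let $u$ be the largest $u_n$ and $U$ the sum of the others. If $u\le U$, then $\sum u_n^2\le(u+U)^2/2$, so $\sum_{m<n}u_mu_n\ge(u+U)^2/4$. Expanding the product gives $d\ge u+U$. Hence $\sigma\le0$, and all claims follow.

Suppose $u>U$. Then $1+d/2\ge\sqrt{(1+u)(1+U)}$, so

$$\sigma\le\big(\sqrt{1+u}-\sqrt{1+U}\big)^2.\tag{8}$$

We have $|\sinh\ell_n-\ell_n|=\psi(u_n)$, where $\psi(y)=\int_0^y2\sqrt{x/(1+x)}\,dx$. This function is convex and vanishes at $0$, so it is superadditive. Therefore $|D-D'|\ge\psi(u)-\psi(U)$.

The right side of (8) vanishes at $u=U$. Its derivative in $u$ is at most $1-(1+u)^{-1/2}\le\psi'(u)/2$. Thus $\sigma\le|D-D'|/2$, which says that $\min(D,D')\le d$.

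Finally, (8) gives $\sigma\le(u-U)^2/4$, and convexity gives

$$|D-D'|\ge(u-U)\frac{\psi(u)}u\ge\frac43(u-U)\sqrt{\frac u{1+u}}.$$

We may assume $\sigma>0$, in which case $u>(u+U)/2>d/2$. Then $\sigma\le9(2+d)(D-D')^2/(64d)$, which implies the last claim. ∎

## Appendix B. Proof of Proposition 2

### B.1. Integrating out a subtree

Let two trees share a node set containing $i$. Integrating $P(\cdot|x_i)^\lambda Q(\cdot|x_i)^{\bar\lambda}$ over the other nodes gives a constant times $e^{-cx_i^2/2}$. Hölder's inequality bounds this integral by $1$, so $c\ge0$. The variance of $x_i$ under the tilted law is $1/(1+c)$.

Now let a node set $F\ni i$ be attached to the rest of a tree by a single edge of weight $w$. Suppose this edge is $\{i,p\}$ in $P$ and $\{i,q\}$ in $Q$. Let $c$ be the coefficient above for $P_F,Q_F$, and write $g=g(w)$. We use the identity

$$\lambda(x_i-wx_p)^2+\bar\lambda(x_i-wx_q)^2=\big(x_i-w(\lambda x_p+\bar\lambda x_q)\big)^2+w^2\lambda\bar\lambda(x_p-x_q)^2.$$

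Integrating $x_F$ out of $P^\lambda Q^{\bar\lambda}$ then leaves $\gamma P_{F^c}^\lambda Q_{F^c}^{\bar\lambda}e^{-H/2}$, where the constant $\gamma$ does not depend on the choice of $p,q$, and

$$H=h(\lambda x_p^2+\bar\lambda x_q^2)+(g-h)\lambda\bar\lambda(x_p-x_q)^2,\qquad h=\frac{w^2c}{1+c(1-w^2)}\in[0,g].\tag{9}$$

If $P_F=Q_F$, then $c=h=0$. In particular,

$$C_\lambda(T_{l-1},T_l)=\tfrac12\ln(1+2\lambda\bar\lambda D_l).\tag{10}$$

### B.2. A variance inequality

**Proposition 6.** *Fix a node $p$ of a normalized Gaussian tree. Multiply its density by $\exp\big(-\frac12\sum_{v\ne p}G_v(x_p,x_v)\big)$ and normalize. Suppose each $G_v(x,y)=a_vx^2+2b_vxy+c_vy^2$ is positive semidefinite with $a_v\ge c_v$. Then $\operatorname{Var}x_p\le\operatorname{Var}x_q$ for every node $q$.*

*Proof.* We remove the nodes other than $p,q$ one at a time. Choose a leaf $v\notin\{p,q\}$ if there is one. Otherwise the tree is the path from $p$ to $q$, and we let $v$ be the neighbor of $p$. In both cases the marginal of the tree law on the remaining nodes is a normalized tree.

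Under the tree law, given the other variables, $x_v$ has some variance $\tau$ and mean $\alpha x_p+\beta x_z$ for one node $z\ne p$. Moreover $|\alpha|+|\beta|\le1$. This is clear for a leaf. For an inner node with weights $w,w'$, the sum equals $(|w|+|w'|)/(1+|ww'|)$.

If $c_v=0$, then $G_v=a_vx_p^2$ can be added to $G_q$. Otherwise, integrating $x_v$ replaces $G_v$ by

$$\theta\,G_v(x_p,\alpha x_p+\beta x_z)+(1-\theta)(a_v-b_v^2/c_v)x_p^2,\qquad\theta=\frac1{1+c_v\tau}.$$

This form is positive semidefinite. Its coefficient of $x_p^2$ is at least its coefficient of $x_z^2$, because

$$G_v(1,\alpha)\ge(\sqrt{a_v}-|\alpha|\sqrt{c_v})^2\ge c_v(1-|\alpha|)^2\ge c_v\beta^2.$$

So it can be added to $G_z$. When only $p$ and $q$ remain, the precision matrix has $K_{pp}\ge K_{qq}$, which proves the claim. ∎

### B.3. Main proof

Subchains and reversals of outward chains are outward, and $C_\lambda(P,Q)=C_{\bar\lambda}(Q,P)$. So it suffices to prove $C_\lambda(P,Q)\le C_\lambda(P,Q')$ for $P=T_0$, $Q=T_{l-1}$ and $Q'=T_l$. We drop the index $l$ from $i,p,q,F,R$.

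Let $\mu$ be the tilted law of $P_{F^c},Q_{F^c}$, with variances $V_v$. The trees $Q,Q'$ have the same marginals on $F$ and on $F^c$. Applying (9) to both pairs gives

$$C_\lambda(P,Q')-C_\lambda(P,Q)=-\ln\mathbb E_\mu e^{-H/2}-\tfrac12\ln(1+hV_p).\tag{11}$$

Dropping the second term of $H$ and using Hölder's inequality,

$$\mathbb E_\mu e^{-H/2}\le(1+hV_p)^{-\lambda/2}(1+hV_q)^{-\bar\lambda/2}.$$

Hence (11) is nonnegative if $h=0$ or $V_p\le V_q$.

If no earlier operation lies in $F$, then $h=0$. Otherwise let $\mathcal J$ be the set of earlier operations with an anchor in $R$. By (B1) and (7), each $j\in\mathcal J$ has backbone ends $p$ and some $r_j\in R$.

By (B1) and (B2), no other operation up to $l$ lies in $F_j$. So the sets $F_j$, $j\in\mathcal J$, are disjoint from each other and from $F$. By (9), integrating out $F_j$ contributes the form $g(w_{e_j})\lambda\bar\lambda(x_p-x_{r_j})^2$.

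Put $R'=R\setminus\bigcup_{j\in\mathcal J}F_j$. No remaining earlier operation has an anchor in $R'$. So, after these integrations, $R'\cup\{p\}$ is the same subtree in $P$ and $Q$, attached to the rest only at $p$. Integrating out the rest contributes a nonnegative multiple of $x_p^2$. Proposition 6 now gives $V_p\le V_q$. ∎

## Appendix C. Proof of Proposition 3

We use zero weights freely. Every violation below is strict, so it persists when these weights are slightly perturbed.

We also use a standard envelope fact [11]. If $\Phi(\lambda,\tau)$ is smooth and $\Phi(\cdot,0)$ has the unique maximizer $1/2$ on $[0,1]$, then

$$\max_\lambda\Phi(\lambda,\tau)=\Phi(1/2,\tau)+o(\tau).\tag{12}$$

### C.1. Failure of (A)

Put $Z_j=B_j\cup\{e_j\}$. Choose $j<l$ with $e_l\in Z_j$ or $e_j\in Z_l$, and with $l-j$ minimal. No operation between them cuts an edge of $Z_j\cup Z_l$. Give weight zero to every edge outside this union.

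Up to independent coordinates, $T_j$ and $T_{l-1}$ are now the same tree $T$, with edge set $Z_j\cup Z_l$. The trees $T_{j-1}$ and $T_l$ are each obtained from $T$ by one operation. Call them $T^-$ and $T^+$, in either order. It suffices to make $CI(T^-\|T^+)<CI(T^-\|T)$.

*The same edge $e$ is cut twice.* Give the two ends of $e$ in $T$ the sign $+$ and all other nodes the sign $-$. Put $w_e=1/2$. Give each other edge the product of its end signs times $1-\varepsilon$, and let $\varepsilon\to0$.

Both backbone correlations tend to $-1$, so both adjacent Chernoff informations have positive limits. In each of $T^-,T^+$, exactly one end of $e$ has sign $-$. Hence the correlation under $T^-$ between the ends that $e$ has in $T^+$ tends to $w_e$. By (3), $CI(T^-\|T^+)\le D(T^-\|T^+)\to0$.

*The cut edges differ.* Let $T^-$ move $e$ from $\{i,p\}$ to $\{i,q\}$. Let $T^+$ move $e'$ from $\{z,r\}$ to $\{z,s\}$, where $e'$ lies between $p$ and $q$. Put $w_e=w\ne0$ and $w_{e'}=t$. At $t=0$ the laws $T^+$ and $T$ agree, so (1), (10) and (12) give

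$$CI(T^-\|T^+)-CI(T^-\|T)=-\frac t2\,\mathbb E[x_z(x_s-x_r)]+o(t).$$

The expectation is under the tilted law at $t=0$ and $\lambda=1/2$. If it is nonzero, one sign of $t$ gives a violation.

Deleting $e,e'$ leaves three components, which we root at $i,p,q$. Given the roots, the components are independent, and $x_v$ has mean $\pi_v$ times the value of its root. Here $\pi_v$ is the product of the weights from $v$ to that root. The computation in Appendix B.1 gives

$$\mathbb E[x_px_q]=\frac{g(w)}{4+2g(w)},\qquad\mathbb E[x_ix_p]=\mathbb E[x_ix_q]=\frac w2.$$

Neither $r$ nor $s$ is in the component of $z$. So the expectation is $\pi_z(m_s\pi_s-m_r\pi_r)$, where each of $m_r,m_s$ is one of these two nonzero covariances.

If $r,s$ share a component, then $m_r=m_s$, and $\pi_r,\pi_s$ are distinct monomials in the weights. Otherwise $m_r/m_s$ is a nonconstant function of $w$, on which $\pi_r,\pi_s$ do not depend. In both cases the expectation is nonzero for generic weights.

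### C.2. Failure of (B)

Assume (A). After reversing the chain if necessary, (B) fails at some $l$. We use the notation of Appendix B.3, and "earlier" means earlier than $l$.

*Choice of operations.* We may choose the violating operation $j$ so that no other earlier cut edge separates it from $l$. Indeed, if there are such edges, let $j^*$ be the operation that cuts the one nearest to $p$. It has an anchor in $R$. If it satisfies (B1), then $j$ lies in $F_{j^*}$ and (B2) fails for $j^*$. So $j^*$ is also violating.

Let $m$ be an earlier operation in $F$ whose cut edge is nearest to $i$. If $j$ satisfies (B1), also let $n$ be an earlier operation in $F_j$ whose cut edge is nearest to $i_j$. Give weight zero to all earlier cut edges except those of the chosen operations, and put $w_{e_l}=t$.

Let $V_i=1/(1+c)$ be the variance of $x_i$ under the tilted law of $P_F,Q_F$. Then $h=(1-V_i)t^2+O(t^4)$, and (11) becomes

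$$\frac{\bar\lambda t^2}2\Big[(1-V_i)(V_q-V_p)+\lambda V_i\operatorname{Var}_\mu(x_p-x_q)\Big]+O(t^4).\tag{13}$$

*Making $V_i$ small.* Let the remaining weights in $F$ tend to $\pm1$, with $\rho_m\to-1$. The tilted covariance is at most $\Sigma_{P_F}/\lambda$ and at most $\Sigma_{Q_F}/\bar\lambda$. So $x_u\mp x_v\to0$ in mean square across each edge of $P_F$ or $Q_F$ whose weight tends to $\pm1$.

The two positions of $e_m$ and the backbone $B_m$ form a cycle with sign product $-1$. All variables on this cycle therefore tend to zero, and so does $x_i$. Thus $V_i\to0$ for any fixed $\lambda\in(0,1)$, while $\mu$ is unaffected. It remains to arrange $V_q<V_p$.

*Operation $j$ violates (B1).* By (7), $p$ is not an anchor of $j$. Take $\lambda=1/2$. Give weight zero to all edges at $p$ except $e_l$, so that $V_p=1$. Choose the remaining weights in $F^c$ generically.

- If $q\notin F_j$, integrating out $F_j$ contributes a positive multiple of $(x_{p_j}-x_{q_j})^2$. By (7) and the choice of $j$, at least one of $\rho_Q(q,p_j),\rho_Q(q,q_j)$ is a nonzero monomial, and the two differ. Hence $V_q<1$.
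- If $q\in F_j$, then $i_j\in R$ and $\rho_Q(q,i_j)\ne0$. Since $V_{i_j}=1-w_{e_j}^2(1-\rho_j)/2<1$, we get $V_q=1-\rho_Q(q,i_j)^2(1-V_{i_j})<1$.

So the bracket in (13) can be made negative. At $t=0$, $C_\lambda(P,Q)$ is a sum of two functions of the form (10), with unique maximizer $1/2$. By (12) with $\tau=t^2$, we have $CI(P\|Q')<CI(P\|Q)$ for small $t\ne0$. Thus (4) fails.

*Operation $j$ satisfies (B1) and violates (B2).* Now $B_j$ joins $p$ to some $r\in R$. Give the first edge of $B_l$ weight zero, let the weights between $q$ and $r$ tend to $1$, and put $g(w_{e_j})=1$.

Use operation $n$ inside $F_j$ as we used $m$ inside $F$. The coefficient $c$ for $F_j$ then tends to infinity, so the form (9) for $j$ tends to $\lambda x_{p_j}^2+\bar\lambda x_{q_j}^2$. Choose $\lambda\in\{1/3,2/3\}$ so that $x_r^2$ has coefficient $2/3$. Then $V_p\to3/4$ and $V_q\to3/5$, so (5) fails.

Only this last case leaves (4) undecided. It requires a shared stem and four distinct operations $l,m,j,n$. ∎

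## Appendix D. Proof of Proposition 4

Put $T=T_1$. Let $T^-$ move $e$, of weight $a$, from $\{i,p\}$ to $\{i,q\}$. Let $T^+$ move $e'$, of weight $b$, from $\{z,r\}$ to $\{z,s\}$. Name them so that $|a|\le|b|$.

If $e$ is not on the backbone of $e'$, then $T^-$ and $T$ have the same marginal on $z,r,s$. Hence $CI(T^-\|T^+)\ge CI(T\|T^+)$. The symmetric argument applies if $e'$ is not on the backbone of $e$.

In the remaining case, the components of $T-e-e'$ contain $\{s,i\}$, $\{p,r\}$ and $\{z,q\}$. Put $\alpha_0=\rho_T(p,r)$, $\alpha_1=\rho_T(z,q)$ and $\alpha_2=\rho_T(i,s)$. The two operations have

$$D^-=g(a)(1-b\alpha_0\alpha_1),\qquad D^+=g(b)(1-a\alpha_0\alpha_2).$$

By (3),

$$D(T^-\|T^+)-D^-=f(b)(b-a\alpha_1\alpha_2),$$

$$D(T^+\|T^-)-D^-=D^+-f(a)\,b\,\alpha_1(\alpha_2-a\alpha_0).$$

The first difference is nonnegative because $|a|\le|b|$. The second is nonnegative because $|f(a)b|\le g(b)$ and $|\alpha_2-a\alpha_0|\le1-a\alpha_0\alpha_2$. Now (6) and (2) give $CI(T^-\|T^+)\ge CI(T^-\|T)$. ∎

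## Appendix E. Proof of Proposition 5

Pass to a subchain whose ends $P=T_0$ and $Q=T_k$ attain $E_e$. We may assume $k\ge2$. Put $a=w_{e_1}$ and $b=w_{e_k}$.

### E.1. Splitting along an edge

No edge is cut twice, so $e_1$ is $\{i_1,q_1\}$ in $Q$. Let $S,S^c$ be its sides. Define $v\in[0,1)$ by setting $I(v)$ equal to the mutual information between $x_S$ and $x_{S^c}$ under $P$. As in the Chow–Liu decomposition [10], (1) gives

$$D(P\|Q)=D_1-I(a)+I(v)+s,\qquad s=D(P_S\|Q_S)+D(P_{S^c}\|Q_{S^c}).\tag{14}$$

Call an edge of $P$ *crossing* if it joins $S$ to $S^c$. Its weight is at most $v$ in absolute value.

The marginals of $P,Q$ on the anchor set $W_1$ of operation $1$ are also trees, and $P_{W_1}$ has weights $a,\rho_1$. Applying (14) to them gives

$$D(P_{W_1}\|Q_{W_1})\ge D_1-\max\{0,\,I(a)-I(\rho_1)\}.$$

Since $\ln x\le x-1$,

$$2\big(I(a)-I(\rho_1)\big)=\ln\big[(1+g(a))(1-\rho_1)\big]+\ln(1+\rho_1)\le D_1.$$

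The same reasoning applies to the reversed chain and the anchor set $W_k$. Hence

$$D(P_{W_1}\|Q_{W_1})\ge D_1/2,\qquad D(Q_{W_k}\|P_{W_k})\ge D_k/2.\tag{15}$$

By (6), $E_e\ge\frac12\ln\big(1+\frac14\min(D_1,D_k)\big)\ge E_{\rm adj}/2$.

### E.2. Structure of a counterexample

Suppose $E_e\le1/200$ and $E_e<E_{\rm adj}$. Define $D,D',d,\sigma$ as in Proposition 1. Then

$$d\le2(e^{0.01}-1)<1/49,\qquad D_j>d\quad\text{for all }j.$$

Also $d>0$, since $P\ne Q$ by (15). By Proposition 1 we may reverse the chain so that $D\le d$.

By (14), $v<|a|$, so $e_1$ is not crossing. The path from $i_1$ to $q_1$ in $P$ consists of $e_1$ and $B_1$, and it contains a crossing edge. Hence $|\rho_1|\le v$ and $g(a)(1-v)\le D_1$. It follows that

$$2\big(I(a)-I(v)\big)\le g(a)(1-v^2)-v^2\le D_1(1+v)-v^2.$$

Substituting in (14) gives

$$D_1(1-v)+v^2+2s\le2d.$$

As $D_1>d$, this yields $v^2+2s<d(1+v)$. It also yields $g(a)(1-v)^2+v^2\le2d$, whose left side is at least $a^2$ for every $v$. Therefore

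$$v<\tfrac15,\qquad v^2+2s<1.2\,d,\qquad a^2\le2d<\tfrac1{16}.\tag{16}$$

Only $e_1$ joins $S$ to $S^c$ in $Q$, so every crossing edge is cut. Let $e_j$ be the last one to be cut. In $T_j$, only $e_1$ joins the two sides, so $e_1\in B_j$. Hence

$$g(v)\ge g(w_{e_j})\ge\frac{D_j}{1+|a|}>0.8\,d.\tag{17}$$

Since $v^2\ge0.96\,g(v)$, (16) gives $s<0.22\,d$.

*The edge $e_k$ is crossing.* Otherwise $W_k$ lies on one side, and $s\ge D(P_{W_k}\|Q_{W_k})$. In the notation of Appendix A, $|\ell_n|\le2\sqrt{d+d^2/4}<0.3$. The generalized eigenvalues of marginals obey the same bound.

For $|\ell|<0.3$, Taylor's formula gives $e^\ell-1-\ell\ge e^{-0.6}(e^{-\ell}-1+\ell)$. So the two KL distances on $W_k$ are within a factor of $2$. By (15), $s\ge D_k/4>0.25\,d$, a contradiction.

*No other edge is crossing.* Otherwise take another crossing edge nearest to $e_k$ in $P$, with weight $b'$. The inner ends of these two edges lie on one side and their outer ends on the other. The mutual information between the inner and outer ends gives

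$$1+g(v)\ge\frac{1-b^2b'^2}{(1-b^2)(1-b'^2)}=1+g(b)+g(b').$$

Here $g(b)>0.8\,d$ by (17), and $g(b')>d/2$ because that edge is cut. Thus $v^2>0.96\cdot1.3\,d>1.2\,d$, contradicting (16).

### E.3. Main proof

Both trees now split into $S$ and $S^c$ along one edge, and $v=|b|$. Let this edge be $\{y,z\}$ in $Q$ and $\{y',z'\}$ in $P$, with $y,y'\in S$. Put

$$\alpha=\rho_P(y,y')\rho_P(z,z'),\qquad\beta=\rho_Q(y,y')\rho_Q(z,z'),\qquad\delta=I(a)-I(b)>0.$$

Using (14) in both directions, $D=D_1-\delta+s$ and $D'\ge D_k+\delta$. Hence $\sigma>s/2\ge0$.

The KL distance between standard bivariate normals with correlations $r,r'$ is $I(r)-I(r')-I'(r')(r-r')$. This is at least $(r-r')^2/2$, because $I''\ge1$. Applying it on each side gives

$$|\alpha-\beta|\le2\sqrt s<3\sqrt\sigma.$$

From $D_1=f(a)(a-b\alpha)$ and $D_k=f(b)(b-a\beta)$ we get

$$D_1-D_k=\big(g(a)-g(b)\big)(1-ab\alpha)+\big(1+g(b)\big)ab(\beta-\alpha).$$

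The first term is at least $\frac12(g(a)-g(b))\ge\delta$. By (16), $(1+g(b))|ab|<1.7\,d$. Thus

$$D\ge D_1-\delta>d-5.1\,d\sqrt\sigma.$$

Since $\sigma\le d^2/4$, it follows that

$$0<D'-D=2\sigma+2(d-D)\le11.2\,d\sqrt\sigma.$$

The last inequality of Proposition 1 now gives $\sigma\le42\,d\sigma$. This is impossible, because $\sigma>0$ and $d<1/49$. ∎
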